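# On the cost of misleading edges in the adaptive generalized fused lasso

Claude

*Autonomous unpublished manuscript*

**Abstract** With a fixed number $p$ of coefficients, the adaptive generalized fused lasso keeps its oracle properties when the prior graph contains misleading edges, that is, edges between unequal coefficients. We determine how far this robustness extends when $p$ grows with the sample size $n$. We consider well-conditioned designs, non-zero coefficients and gaps of order $\Delta$, and $n\Delta^2\gg p\log^2p$. With the usual adaptive weights, the oracle property is attainable for all graphs and all such coefficients exactly when $n\Delta^2\gg p^4\log p$. The corresponding thresholds are $p^2\log p$ for the chain and $p^3$ for the clique. For each individual graph and coefficient vector, an explicit cut formula gives the threshold up to logarithmic factors. Sufficiency is proved for regular generalized linear models, and necessity for the Gaussian linear model with arbitrary data-driven tuning. For selection alone, under orthonormal Gaussian designs with unit noise variance, the threshold over all graphs is $n\Delta^2\sim p^4\log p/64$.

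**Keywords** Fused lasso · Adaptive weights · Graph misspecification · Oracle property · Lower bounds

## 1 Introduction

A network on the covariates of a regression model often indicates which of them have similar effects. The generalized fused lasso uses this information by penalizing the coefficients and their differences along the edges (Tibshirani et al. 2005; Hoefling 2010). Since such networks are rarely exact, it matters what an incorrect edge costs.

Viallon et al. (2014) studied this question for the adaptive estimator, whose weights are built as in Zou (2006). For fixed $p$, they proved oracle properties for every graph and concluded that additional edges are asymptotically harmless. Yet misleading edges clearly degraded performance in their simulations. They left open the extension of their theory to growing $p$.

Several related results allow $p$ to grow. Rinaldo (2009) considered an adaptive estimator on the chain. Sharpnack et al. (2012) gave necessary and sufficient conditions for selection by the unweighted estimator in the normal means model. Yagishita and Gotoh (2020) gave a sufficient recovery condition for general weights, which requires each group of equal coefficients to be a clique. Ke et al. (2015) obtained oracle properties with folded concave penalties along an estimated ordering, and Yoshida et al. (2026) obtained them with weights that eventually vanish on misleading edges. For the adaptive lasso without a graph, van de Geer et al. (2011) showed that selection still needs a weighted irrepresentable condition. To our knowledge, no matching upper and lower bounds were available for the sample size at which the theorem of Viallon et al. holds.

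In this work we provide such bounds, in the framework of Sect. 2. The results of Sect. 3 have a common explanation. The fusion parameter must be large enough to hold each group together across its weakest cut, and the same parameter multiplies the pull of every misleading edge. Theorem 1 quantifies this conflict for each graph and coefficient vector. Theorem 2 gives exact worst-case orders, and Theorem 3 gives exact constants for selection. The lower bounds are proved in the Gaussian linear model. Sect. 4 contains examples, and proofs are in the Appendix.

## 2 The adaptive generalized fused lasso in growing dimension

### 2.1 Model and penalty

Consider a generalized linear model with canonical link, unit dispersion, fixed covariates $\mathbf z_i=(1,\mathbf x_i^T)^T$ and true parameter $\beta^*\in\mathbb R^{p+1}$. The loss is
$$J(\beta)=\sum_{i=1}^n\{\psi(\mathbf z_i^T\beta)-Y_i\mathbf z_i^T\beta\},$$
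with $\psi''>0$ on $\mathbb R$. The *Gaussian model* is the case $\psi(t)=t^2/2$.

Let $\tilde\beta$ minimize $J$, let $G=(V,E)$ be a graph on $V=\{1,\dots,p\}$, and fix $\gamma>0$. The estimator $\hat\beta$ minimizes
$$Q(\beta)=J(\beta)+\lambda_1\sum_{j\in V}\frac{|\beta_j|}{|\tilde\beta_j|^\gamma}+\lambda_2\sum_{\{j,k\}\in E}\frac{|\beta_j-\beta_k|}{|\tilde\beta_j-\tilde\beta_k|^\gamma},\qquad\lambda_1,\lambda_2\ge0.\tag{1}$$
Infinite weights act as constraints. The usual choice is $\gamma=1$. Throughout, $p\to\infty$ with $n$, and the design, $G$ and $\beta^*$ may depend on $n$.

### 2.2 Groups and oracle property

An edge $\{j,k\}$ is *suitable* if $\beta_j^*=\beta_k^*$ and *misleading* otherwise. Let $M$ be the number of misleading edges. Let $\mathcal A=\{j\in V:\beta^*_j\neq0\}$, $\bar{\mathcal A}=V\setminus\mathcal A$ and $p_0=|\mathcal A|\ge1$. The *groups* $\mathcal A_1,\dots,\mathcal A_{s_0}$ are the connected components of $\mathcal A$ under suitable edges.

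The oracle model is the space $L\subseteq\mathbb R^{p+1}$ of vectors that vanish on $\bar{\mathcal A}$ and are constant on each group. Let $P$ be the orthogonal projection onto $L$, and put
$$H=n^{-1}\nabla^2J(\beta^*),\qquad W=-n^{-1/2}\nabla J(\beta^*),\qquad\Sigma=(PHP)^\dagger.$$
Let $\mathcal R$ be the event that all coefficients $\hat\beta_j$, $j\in V$, and all differences $\hat\beta_j-\hat\beta_k$, $\{j,k\}\in E$, have their true signs in $\{-1,0,1\}$. The *oracle property* consists of two statements:

- **O1** $\mathbb P(\mathcal R)\to1$.
- **O2** $\sqrt n\,a^T(\hat\beta-\beta^*)/(a^T\Sigma a)^{1/2}\to_d\mathcal N(0,1)$ for every deterministic sequence of non-zero $a\in L$.

For fixed $p$, these are together equivalent to the conclusion of Theorem 2 of Viallon et al. (2014). We call a property *attainable* if it holds for some deterministic sequence $(\lambda_1,\lambda_2)$. In all necessary conditions, the tuning parameters may depend on the data.

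## 3 Theoretical results

Fix $K\ge2$. For a scale $\Delta=\Delta_n>0$, put $\theta_j=\beta_j^*/\Delta$ for $j\in V$, $\theta_0=0$, and
$$\nu=n\Delta^2.$$
We use the following conditions.

- **AL1** The eigenvalues of $H$ lie in $[1/K,K]$.
- **AL2** We have $\mathbb E e^{a^TW}\le e^{K\|a\|^2}$ for all $a$, and $a^TW/(a^THa)^{1/2}\to_d\mathcal N(0,1)$ for every deterministic sequence $a\ne0$. For every fixed $C$,
$$\sup_{\|u\|\le C\sqrt p}\big\|n^{-1/2}\nabla J(\beta^*+u/\sqrt n)+W-Hu\big\|\to0.$$
- **AL3** We have $\|\theta\|_\infty\le K$ and $p\log p=o(\nu)$. Each $|\theta_j|$, and each $|\theta_j-\theta_k|$ with $\{j,k\}\in E$, is either zero or at least $1$.

Condition AL2 follows from AL1 in the Gaussian model. In the logistic model it follows from AL1 when $p^2=o(n)$ and $n^{-1}\sum_i|\mathbf z_i^Tv|^3\le K$ for all unit $v$. Its three parts then come from Hoeffding's lemma, Lyapunov's theorem, and a Taylor expansion with Hölder's inequality.

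For a vector $v$ write $v(S)=\sum_{j\in S}v_j$. Define the pull of the misleading edges by $f_0=0$ and
$$f_j=\sum_{k:\ \{j,k\}\text{ misleading}}\frac{\operatorname{sign}(\theta_j-\theta_k)}{|\theta_j-\theta_k|^\gamma}.$$
Let $\partial S$ be the set of *suitable* edges with exactly one endpoint in $S$. Let $\mathcal S$ be the family of non-empty sets that lie in a group and contain at most half of it. Put
$$b^2=\|Pf\|^2=\sum_{s}\frac{f(\mathcal A_s)^2}{|\mathcal A_s|},\qquad\rho=\max_{S\in\mathcal S}\frac{\sqrt{|S|}}{|\partial S|},$$
and
$$N=\rho^2b^2+\max_{S\in\mathcal S}\frac{f(S)^2}{|\partial S|^2}+\max_{\emptyset\ne S\subseteq\bar{\mathcal A}}\min\left\{\frac{f(S)^2}{|\partial S|^2},\ \rho\sqrt{p_0}\,\frac{|f(S)|}{|S|}\right\}.\tag{2}$$
Empty maxima are zero, and the first entry of the minimum is $+\infty$ when $\partial S=\emptyset$. The three terms account for bias, for groups being pulled apart, and for null coefficients being pulled away from zero. They do not involve the design.

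**Theorem 1** *Assume AL1–3 and $p_0(\log p)^{1+\gamma}=o(\nu^\gamma)$.*

1. *If $N(\log p)^{3+\gamma}=o(\nu^\gamma)$, the oracle property is attainable.*
2. *In the Gaussian model with $\gamma\le1$, the oracle property implies $N=O(\nu^\gamma\log^2p)$.*

For $\gamma=1$, the threshold for $n\Delta^2$ in this regime is therefore $N$, up to logarithmic factors. The next result shows that a large cost does not require the misleading edges to be placed adversarially.

**Proposition 1** *Consider the Gaussian model under AL1 and AL3. Suppose that some group induces a path with at least $cp$ vertices, for a fixed $c>0$. Then the oracle property implies $pb^2(\log p)^\gamma=o(\nu^\gamma)$. In particular, wherever the misleading edges lie, it implies*
$$M^2(\log p)^\gamma=o(\nu^\gamma).$$

In the worst case over coefficient vectors, the logarithmic gap can be closed. We attach a threshold $T$ to each of the following classes.

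| Class of graphs | $T$ |
|---|---|
| The chain | $p^2(\log p)^\gamma$ |
| The clique | $p^3$ |
| Maximum degree at most $D$, with $2\le D\le p-1$ | $p^2D^2(\log p)^\gamma$ |
| All graphs | $p^4(\log p)^\gamma$ |

**Theorem 2** *Fix $\gamma>0$ and one of these classes.*

1. *Under AL1–3, if $T=o(\nu^\gamma)$, the oracle property is attainable for every sequence of graphs in the class.*
2. *There are graphs in the class and coefficients $\theta_j\in\{0,1,2\}$ for which, in every Gaussian model satisfying AL1 and AL3, the oracle property implies $T=o(\nu^\gamma)$.*

One might hope to lower the exponent $4$ by normalizing the weights, for instance by degrees or effective resistances. This is not possible.

**Proposition 2** *For $p$ a multiple of $5$, there are graphs with the following property. Multiply each weight in (1) by an arbitrary non-negative deterministic factor, chosen before $\theta$. Then there are coefficients $\theta_j\in\{0,1\}$ for which, in the Gaussian model under AL1 and AL3, the oracle property implies $p^4=o(\nu^\gamma)$.*

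These lower bounds use O2, and refitting removes shrinkage bias. We therefore also consider selection alone. For an integer budget $\bar M\ge1$ of misleading edges, put
$$F=\min(\bar M,p^2/16),\qquad\nu^*=4F^{2/\gamma}\log p.$$

**Theorem 3** *Consider the Gaussian model with $H=I$, under AL3.*

1. *If $\liminf\nu/\nu^*>1$, then O1 is attainable whenever $M\le\bar M$.*
2. *Suppose that $\limsup\nu/\nu^*<1$. If $\bar M=o(p^2)$, there are graphs and coefficients $\theta_j\in\{0,1\}$ with $M\le\bar M$ such that*
$$\mathbb P\big(\mathcal R\text{ holds for some }(\lambda_1,\lambda_2)\big)\to0.$$
*If $\bar M\ge p^2/8$, there are such examples in which this probability is at most $1/2+o(1)$.*

For $\gamma=1$, the worst-case selection threshold is thus $n\Delta^2\sim4\bar M^2\log p$ when $\sqrt p\ll\bar M\ll p^2$. Over all graphs it is $n\Delta^2\sim p^4\log p/64$. Part 2 covers all tuning parameters at once, so it applies to any procedure that chooses a sign pattern produced by (1) and refits it.

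## 4 Examples

In this section $\gamma=1$ and the model is Gaussian, with AL1 and AL3 in force.

### 4.1 Influence of the provided graph

Let $p=2q$, with $\theta_j=1$ for $1\le j\le q$ and $\theta_j=0$ otherwise. Let $G_1$ be the chain. Add every missing edge between the two halves to obtain $G_2$, and let $G_3$ be the clique. Then $G_1\subset G_2\subset G_3$, and the three graphs have the same oracle model. The fixed $p$ theory does not distinguish between them. Formula (2) gives the following orders.

| | $\rho^2$ | $b^2$ | $N$ |
|---|---|---|---|
| $G_1$ | $p$ | $p^{-1}$ | $1$ |
| $G_2$ | $p$ | $p^3$ | $p^4$ |
| $G_3$ | $p^{-2}$ | $p^3$ | $p$ |

By Theorem 1, $\nu\gg p\log^2p$ suffices for $G_1$ and $\nu\gg p\log^4p$ suffices for $G_3$. By Proposition 1, $G_2$ requires $\nu\gg p^4\log p$. The graphs $G_2$ and $G_3$ have the same misleading edges, so the cost of these edges depends strongly on how well the groups are connected.

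### 4.2 The graph used in joint modeling

Joint modeling of $k$ effects over $m\ge6$ strata uses $k$ disjoint cliques of size $m$. For this graph, $\rho\le1$ and $|f_j|\le m$, so $N=O(km^3)$. In each clique, give two vertices the value $2$, give $\lfloor m/2\rfloor-2$ vertices the value $1$, and set the others to zero. Then $\rho=1$ and $b^2\asymp km^3$. The largest value of $N$ for this graph is therefore of order $km^3$, which is cubic in the number of strata.

## 5 Discussion

Within our framework and with the usual weights, the robustness theorem of Viallon et al. (2014) extends to all graphs as far as $p^4\log p=o(n\Delta^2)$, and no further. The obstruction comes from the penalty. Under AL1–3, thresholding the initial coefficients and their differences at $\Delta/2$ identifies the oracle model with probability tending to one, by (3) below.

Theorem 2 also identifies a remedy within the family (1). For $\gamma\ge4$, condition AL3 already implies $p^4(\log p)^\gamma=o(\nu^\gamma)$, so every graph is harmless. For $\gamma<4$, the choice $\nu=p^{4/\gamma}\log p$ satisfies AL3 and gives a counterexample. Thus $4$ is the smallest exponent that ensures robustness to all graphs under AL1–3 alone.

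Some questions remain open. Theorem 1 leaves a logarithmic gap, and its lower bound is restricted to $\gamma\le1$. We have not proved lower bounds for non-Gaussian responses. The upper bounds show that good tuning parameters exist, but not that the BIC finds them. Finally, the maximum likelihood weights require $p<n$.

## Appendix

Write $\ell=\log p$ and $\tau=\sqrt\nu$. The positive constants $c,C$ do not depend on $n$ and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

### Preliminary lemmas

On $L$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\Sigma Hv=v$ for $v\in L$. Hence
$$\xi=W-H\Sigma W$$
is orthogonal to $L$.

We first record an expansion. If $h$ is a random vector with $\|Ph\|=o_{\mathbb P}(1)$, then w.h.p. the function $J(\beta^*+u/\sqrt n)+h^Tu$ has a minimizer over $L$, at distance $o_{\mathbb P}(1)$ from $\Sigma W$. Indeed, $\|\Sigma W\|=O_{\mathbb P}(\sqrt p)$. By AL2, uniformly over $v\in L$ with $\|v\|=\varepsilon$, the derivative at $\Sigma W+v$ in direction $v$ is $v^THv+o_{\mathbb P}(1)$. This is positive w.h.p., and convexity gives the claim.

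The same argument on the whole space shows that $U=\sqrt n(\tilde\beta-\beta^*)$ satisfies $\|U-H^{-1}W\|=o_{\mathbb P}(1)$. By sub-Gaussianity, w.h.p.
$$\|U\|_\infty+\|\xi\|_\infty+\|\Sigma W\|_\infty\le C\sqrt\ell=o(\tau).\tag{3}$$
We work on this event. In the Gaussian model, $U\sim\mathcal N(0,H^{-1})$ exactly.

Put
$$\mu_i=\lambda_in^{(\gamma-1)/2},\qquad\eta_i=\mu_i\tau^{-\gamma}\qquad(i=1,2).$$
For suitable edges let $w_{jk}=|U_j-U_k|^{-\gamma}$, and for $j\in\bar{\mathcal A}$ let $w_j=|U_j|^{-\gamma}$. By (3), these weights are at least $c\ell^{-\gamma/2}$. We write $w(\partial S)$ and $w(S)$ for their sums.

Let $\tilde\theta_j=\theta_j+U_j/\tau$. Define $\tilde f$ like $f$, with $\tilde\theta$ in the denominators. Let $\tilde g_j=\operatorname{sign}(\theta_j)|\tilde\theta_j|^{-\gamma}$ on $\mathcal A$ and $\tilde g_j=0$ elsewhere. From now on,
$$h=\eta_1\tilde g+\eta_2\tilde f.$$
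We have $\theta\in L$ and $\theta^Tf=\sum_{\text{misleading}}|\theta_j-\theta_k|^{1-\gamma}\ge cM$. The Cauchy–Schwarz inequality, (3) and AL3 give
$$M\le C\sqrt{p_0}\,b,\qquad\|\tilde f-f\|\le CM\sqrt\ell/\tau\le o(1)\,b.\tag{4}$$

Let $\hat u$ minimize $J(\beta^*+u/\sqrt n)+h^Tu$ over $L$, and put
$$r=-n^{-1/2}\nabla J(\beta^*+\hat u/\sqrt n)-h.$$
The first lemma is the cut form of the standard optimality conditions; see Hoefling (2010) for the flow form.

**Lemma 1** *The event $\mathcal R$ occurs if and only if $\hat u$ exists, the vector $\beta^*+\hat u/\sqrt n$ has the true signs on vertices and edges, and*
$$|r(S)|\le\mu_2w(\partial S)\quad\text{for all }S\in\mathcal S,\tag{5}$$
$$|r(S)|\le\mu_2w(\partial S)+\mu_1w(S)\quad\text{for all }S\subseteq\bar{\mathcal A}.\tag{6}$$
*In that case $\sqrt n(\hat\beta-\beta^*)=\hat u$, and (5) holds for every subset of a group.*

*Proof* The criterion $Q$ is strictly convex. Near a point with the true signs, it equals $J(\beta^*+u/\sqrt n)+h^Tu+\Omega(u)$ up to a constant, where
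$$\Omega(u)=\mu_2\sum_{\text{suitable}}w_{jk}|u_j-u_k|+\mu_1\sum_{j\in\bar{\mathcal A}}w_j|u_j|.$$
The function $\Omega$ is invariant under translation by $L$. Such a point is therefore optimal exactly when it is $\hat u$ and $r^Tv\le\Omega(v)$ for all $v$.

This inequality separates over the groups and $\bar{\mathcal A}$. Integrating over the level sets of the positive and negative parts of $v$ reduces it to $v=\pm\mathbf 1_S$. Finally $r\perp L$, so a subset of a group and its complement in the group give the same inequality. ∎

**Lemma 2** *Assume AL1–3, and consider the condition*
$$\eta_1\sqrt{p_0}+\eta_2b=o_{\mathbb P}(1).\tag{7}$$

*(a) Under (7),*
$$r=\xi-\eta_2f+\zeta,\qquad\|\zeta\|=o_{\mathbb P}(1).\tag{8}$$
*If (5) and (6) also hold w.h.p., then the oracle property holds.*

*(b) In the Gaussian model, the oracle property implies (7).*

*Proof* (a) By (4) and (7), $\|h-\eta_2f\|=o_{\mathbb P}(1)$ and $\|Ph\|=o_{\mathbb P}(1)$. Thus $\|\hat u-\Sigma W\|=o_{\mathbb P}(1)$, and AL2 gives (8). The sign requirement of Lemma 1 follows from (3). This gives O1, and AL2 then gives O2.

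(b) Here $\hat u=\Sigma(W-h)$. We use the following fact. If $X_n$ and $X_n-D_n$ both converge in law to $\mathcal N(0,1)$ and $D_n\ge-o_{\mathbb P}(1)$, then $D_n=o_{\mathbb P}(1)$. Indeed, $\arctan X_n-\arctan(X_n-D_n^+)$ is non-negative, its mean tends to zero, and $X_n$ is tight.

Apply O2 with $a=PH\theta$. Then $a^T\Sigma a=\theta^TH\theta\le Cp_0$ and $a^T\Sigma h=\theta^Th\ge0$, so
$$\theta^Th=o_{\mathbb P}(\sqrt{p_0}).\tag{9}$$
Since $\theta^T\tilde f\ge0$ and $\theta^T\tilde g\ge cp_0$, we obtain $\eta_1\sqrt{p_0}=o_{\mathbb P}(1)$.

If $b>0$, apply O2 with $a=Pf$. By (4), $a^T\Sigma h/b\ge\eta_2b/(2K)-o_{\mathbb P}(1)$. The same fact gives $\eta_2b=o_{\mathbb P}(1)$. ∎

To control the noise on all cuts, we use the oblivious routing theorem of Räcke (2008), in the following single-commodity form. On a connected graph with $m\ge2$ vertices, there is a linear map $\Lambda$ that sends each zero-sum vertex vector $v$ to an edge flow with divergence $v$, such that
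$$\|\Lambda v\|_\infty\le C\log m\ \max_S\frac{|v(S)|}{|\partial S|}.$$
Here $C$ is universal and $S$ ranges over non-empty proper vertex subsets. The maximum is the optimal congestion, by the max-flow min-cut theorem. The map is linear because Räcke's scheme is a convex combination of tree routings.

Fix also a spanning tree of each group, and let $\partial'S$ be the set of tree edges in $\partial S$. It is non-empty for $S\in\mathcal S$. The depth-first ordering used below is borrowed from Padilla et al. (2018).

**Lemma 3** *Under AL1–2 the following hold.*

*(a) W.h.p., $|\xi(S)|\le C\rho\,\ell^{3/2}|\partial S|$ for all $S\in\mathcal S$.*

*(b) $\max_{S\in\mathcal S}|\xi(S)|/|\partial'S|=O_{\mathbb P}(\sqrt p)$.*

*(c) In the Gaussian model, $\operatorname{Var}\xi(S)\ge|S|/(2K)$ for $S\in\mathcal S$.*

*Proof* The vector $\xi$ sums to zero on each group and is sub-Gaussian with a constant depending only on $K$.

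(a) A zero-sum vector $v$ on a group satisfies $\max_S|v(S)|/|\partial S|\le\rho\|v\|$. Each coordinate of $\Lambda v$ is thus a linear form of norm at most $C\rho\ell$ on such vectors. A union bound over at most $p^2$ edges shows that w.h.p. all the flows $\Lambda\xi$ are bounded by $C\rho\ell^{3/2}$. Now $\xi(S)$ is the net flow through $\partial S$.

(b) List the groups one after another, each in depth-first order along its tree. The partial sums of $\xi$ along this list have sub-Gaussian increments for the metric $|i-i'|^{1/2}$. By Dudley's entropy bound, their largest absolute value is $O_{\mathbb P}(\sqrt p)$. The descendants of a vertex form an interval of the list. Hence the tree flow with divergence $\xi$ is uniformly $O_{\mathbb P}(\sqrt p)$, and we sum it over $\partial'S$.

(c) We have $\xi(S)=(\mathbf 1_S-\Sigma H\mathbf 1_S)^TW$ with $\Sigma H\mathbf 1_S\in L$. If $S\subset\mathcal A_s$, the squared distance from $\mathbf 1_S$ to $L$ is $|S|(1-|S|/|\mathcal A_s|)\ge|S|/2$. ∎

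### Proof of Theorem 1

*Part 1.* Take
$$\mu_2=C_1\rho\,\ell^{(3+\gamma)/2},\qquad\mu_1=C_2\ell^{\gamma/2}\left\{\sqrt\ell+\frac{\ell^{(3+\gamma)/2}N}{\tau^\gamma\sqrt{p_0}}\right\},$$
with $C_1$ and then $C_2$ large. Since $\rho^2b^2\le N$, the hypotheses give (7). They also give $\sqrt N\tau^{-\gamma}=o(\ell^{-\gamma/2})$. For large $n$ we therefore have
$$|f(S)|\le\sqrt N|\partial S|\quad\Longrightarrow\quad\eta_2|f(S)|\le\tfrac12\mu_2w(\partial S).\tag{10}$$

For $S\in\mathcal S$, the premise of (10) holds. W.h.p., for all such $S$, we have $|\zeta(S)|\le\sqrt{|S|}\le\rho|\partial S|$, and Lemma 3(a) gives $|\xi(S)+\zeta(S)|\le\mu_2w(\partial S)/2$. This proves (5).

For non-empty $S\subseteq\bar{\mathcal A}$, we have $|\xi(S)+\zeta(S)|\le C\sqrt\ell\,|S|\le\mu_1w(S)/2$. By (2), either (10) applies or $\rho|f(S)|\le N|S|/\sqrt{p_0}$. In the latter case $\eta_2|f(S)|\le\mu_1w(S)/2$. This proves (6), and Lemma 2(a) concludes.

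*Part 2.* We may assume $\rho>0$, since otherwise $N=0$. By Lemma 2, (7) and (8) hold.

Each weight $w$ is the power $-\gamma$ of the absolute value of a Gaussian variable with variance at least $1/K$. As $\gamma\le1$, we have $\mathbb P(w>t)\le C/t$ for $t\ge1$. Thus w.h.p. no weight exceeds $p^3$, and $\mathbb E\min(w,p^3)\le C\ell$. By Markov's inequality, for any deterministic $S$, the bounds
$$w(\partial S)\le C\ell|\partial S|,\qquad w(S)\le C\ell|S|\quad(\text{the latter if }S\subseteq\bar{\mathcal A})\tag{11}$$
hold with probability at least $0.99$, for large $C$ and $n$.

Let $S_0$ attain the last maximum in (2), if $\bar{\mathcal A}\ne\emptyset$. Fix $S\in\mathcal S$, and choose $\sigma=\pm1$ with $\sigma f(S)=|f(S)|$. By Lemma 3(c), $-\sigma\xi(S)\ge2c\sqrt{|S|}$ with probability at least $1/4$. Intersect this event with $\mathcal R$, with (11) for $S$ and $S_0$, and with
$$\|\zeta\|\le c,\qquad\eta_1\sqrt{p_0}+\eta_2b\le1.$$
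The intersection has positive probability for large $n$. On it, (5) and (8) give
$$c\sqrt{|S|}+\eta_2|f(S)|\le C\ell\tau^\gamma\eta_2|\partial S|.$$
In particular $\eta_2>0$, so $|f(S)|/|\partial S|\le C\ell\tau^\gamma$. This conclusion is deterministic, and choosing $S$ as the maximizer bounds the second term of (2).

Next choose $S$ to attain $\rho$. On the corresponding event, $\eta_2\ge c\rho/(\ell\tau^\gamma)$. Hence $\rho b\le C\ell\tau^\gamma$, which bounds the first term. On the same event, (6) gives
$$\eta_2|f(S_0)|\le C\sqrt\ell\,|S_0|+C\ell\tau^\gamma\big(\eta_2|\partial S_0|+\eta_1|S_0|\big).$$
So either $|f(S_0)|\le2C\ell\tau^\gamma|\partial S_0|$, or
$$\rho\sqrt{p_0}\,\frac{|f(S_0)|}{|S_0|}\le C\ell\tau^\gamma\big(\sqrt{p_0\ell}+\ell\tau^\gamma\big)=O(\ell^2\nu^\gamma).$$
In both cases the third term of (2) is $O(\ell^2\nu^\gamma)$. ∎

### Proof of Proposition 1

Number the vertices of the path $1,\dots,q$. Put $S_k=\{1,\dots,k\}$ and $m=\lfloor q/2\rfloor$. By (4), $|f(S_k)|\le M\le C\sqrt p\,b$. Lemma 2 then gives $r(S_k)=\xi(S_k)+o_{\mathbb P}(\sqrt p)$, uniformly in $k$.

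By Lemma 3(c), $|\xi(S_m)|\ge c\sqrt p$ with probability at least $1/2$. By (3), $\xi(S_k)-\xi(S_m)=o(\sqrt p)$ throughout the window $m-p^{1/3}\le k\le m$.

W.h.p. this window contains an index $k$ with $|U_k-U_{k+1}|\ge c\sqrt\ell$. To see this, write $U$ in law as $K^{-1/2}Z+Z'$, where $Z$ is standard Gaussian and independent of $Z'$. Given $Z'$, the differences on disjoint edges are independent Gaussian variables with variance $2/K$. For small $c$ and large $p$, each exceeds $c\sqrt\ell$ in absolute value with probability at least $p^{-1/4}$, whatever its mean. The number of such edges is of order $p^{1/3}$.

Inequality (5) at this index shows that $\mu_2\ge c\sqrt p\,\ell^{\gamma/2}$ with probability at least $1/3$ for large $n$. Since $\eta_2b=o_{\mathbb P}(1)$, we obtain $\sqrt p\,\ell^{\gamma/2}b=o(\tau^\gamma)$. The statement about $M$ follows from (4). ∎

### Proof of Theorem 2

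The class of all graphs is the case $D=p-1$. The chain is covered by the arguments for $D=2$.

*Part 1.* Take $\mu_1=C\ell^{(1+\gamma)/2}$ with $C$ large. For maximum degree at most $D$, we have $\|f\|\le\sqrt p\,D$, and we take $\mu_2=\omega\sqrt p\,\ell^{\gamma/2}$. For the clique, $\|f\|\le p^{3/2}$, and we take $\mu_2=\omega$.

In both cases, $T=o(\nu^\gamma)$ lets us choose $\omega\to\infty$ so slowly that $\eta_2\|f\|\to0$. It also implies $\eta_1\sqrt p\to0$. Thus (7) holds and $\|r-\xi\|=o_{\mathbb P}(1)$. Inequality (6) follows from (3).

For the degree class, Lemma 3(b) gives $|r(S)|\le O_{\mathbb P}(\sqrt p)|\partial S|$, uniformly on $\mathcal S$. Since $\mu_2w(\partial S)\ge c\omega\sqrt p\,|\partial S|$, inequality (5) holds w.h.p.

For the clique, AL3 allows at most $2K$ groups. In a group of size $m\ge2$, the maxima of $|r_j|$ and $|U_j|$ are $O_{\mathbb P}(\sqrt{\log m})$. Moreover $|\partial S|\ge|S|m/2$ for its subsets $S\in\mathcal S$. Over these subsets,
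$$\max_S\frac{|r(S)|}{w(\partial S)}=O_{\mathbb P}\left(\frac{(\log m)^{(1+\gamma)/2}}m\right)=O_{\mathbb P}(1).$$
Again (5) holds w.h.p., and Lemma 2(a) concludes.

*Part 2.* Let $q=\lfloor p/2\rfloor$. For the degree class, start with the chain. Also join $j,k>q$ whenever $|j-k|$ is odd and at most $D-1$. The maximum degree is at most $D$, and for $D=2$ the graph is the chain itself.

Set $\theta_j=1$ for $1\le j\le q$. For $j>q$, set $\theta_j=0$ if $j-q$ is odd and $\theta_j=1$ otherwise. Then $\{1,\dots,q\}$ is a group that induces a path. Each non-null $j>q$ is a group by itself, with $f_j\ge cD$. Hence $b^2\ge cpD^2$, and Proposition 1 applies.

For the clique, set $\theta_1=\theta_2=2$, $\theta_j=1$ for $3\le j\le q$, and $\theta_j=0$ otherwise. On the middle group $f_j=p-q-2$, so $b^2\ge cp^3$. Since $|f_1|\le p=o(b)$, Lemma 2 gives $r_1=\xi_1+o_{\mathbb P}(1)$.

By Lemma 3(c) and AL1, each of $|\xi_1|$ and $|U_1-U_2|$ exceeds a small constant with probability at least $3/4$. Inequality (5) for $S=\{1\}$ then gives $\mu_2\ge c$ with probability at least $1/3$ for large $n$. With (7), this yields $p^{3/2}=o(\tau^\gamma)$. ∎

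### Proof of Proposition 2

Split $V$ into sets $V_1,\dots,V_5$ of size $q=p/5$. Join two vertices if they lie in the same set or in cyclically consecutive sets. Let $\alpha$ be the smallest factor on an edge between different sets. After rotating the labels, it is carried by an edge $\{v,v'\}$ with $v\in V_2$ and $v'\in V_3$. Put
$$S=V_1\cup\{v\},\qquad\mathcal A=S\cup\{v'\}\cup V_4,\qquad\theta=\mathbf 1_{\mathcal A}.$$
Then $\mathcal A$ is a single group, $S$ is half of it, and $\partial S$ consists of the one edge $\{v,v'\}$.

Include the factors in $h$ and $w$. The proofs of Lemma 1 and of (9) are unchanged, so $h(\mathcal A)=o_{\mathbb P}(\sqrt p)$. Since $h\ge0$ on $\mathcal A$, we have $h(S)=o_{\mathbb P}(\sqrt p)$. Also $\|Ph\|=h(\mathcal A)/\sqrt{p_0}=o_{\mathbb P}(1)$. The identity $r=\xi+H\Sigma h-h$ therefore gives $r(S)=\xi(S)+o_{\mathbb P}(\sqrt p)$.

As in the clique example, Lemma 3(c) and (5) imply $\mu_2\alpha\ge c\sqrt p$ with probability at least $1/3$ for large $n$. The $q^2$ edges between $V_1$ and $V_5$ are misleading and have factors at least $\alpha$. On this event,
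$$h(\mathcal A)\ge c\eta_2\alpha q^2\ge c\sqrt p\,p^2\tau^{-\gamma}.$$
Hence $p^2=o(\tau^\gamma)$. ∎

### Proof of Theorem 3

Here $W=U$, $\hat u=P(U-h)$, $\xi=(I-P)U$ and $r=(I-P)(U-h)$. For $j\in\mathcal A$,
$$\tilde g_j=\operatorname{sign}(\theta_j)|\theta_j|^{-\gamma}-\gamma|\theta_j|^{-\gamma-1}U_j/\tau+O(U_j^2/\nu).$$
Put $\varphi=(I-P)\tilde f$. We have $\|U\|^2/\tau=O_{\mathbb P}(p/\tau)=o_{\mathbb P}(\sqrt p)$. Thus, uniformly over subsets $S$ of groups, over $\eta_1\le2\tau$ and over $\eta_2\ge0$,
$$r(S)=\kappa\,\xi(S)-\eta_2\varphi(S)+o_{\mathbb P}(\sqrt p).\tag{12}$$
Here $\kappa=1+\gamma|\theta_j|^{-\gamma-1}\eta_1/\tau\in[1,1+2\gamma]$, with $j$ in the group.

*Part 1.* Let a group have size $m$, let $S$ be a subset of size $s$, and let $S'$ be its complement in the group. Then
$$\varphi(S)=\frac{(m-s)\tilde f(S)-s\tilde f(S')}m.$$
Each misleading edge contributes at most $1+o(1)$ in absolute value. All edges from one outside vertex to the group enter $\tilde f$ with the same sign. That vertex therefore contributes at most $(1+o(1))s(m-s)/m\le(1+o(1))m/4$ in absolute value. As $m(p-m)/4\le p^2/16$, we obtain
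$$|\varphi(S)|\le(1+o(1))F.\tag{13}$$

Take $\mu_2=\sqrt{p\ell}\,\ell^{\gamma/2}$ and $\mu_1=C_1\mu_2$. Since $\nu\ge\nu^*$ eventually, we have $\eta_2F\le\sqrt{p\ell}$ and $\eta_1\le C_1\sqrt{p\ell}=o(\tau)$. For large $p$, $|\tilde f_j|\le2\min(\bar M,p)\le2F$. Hence $\|h\|_\infty=o(\tau)$, and the sign requirement of Lemma 1 holds. For $j\in\bar{\mathcal A}$, we have $|r_j|\le3\sqrt{p\ell}\le\mu_1w_j$ if $C_1$ is large. This gives (6).

There are fewer than $p$ tree edges, and $\mathbb P(|U_j-U_k|>2\sqrt\ell)=o(1/p)$. So w.h.p., for all $S\in\mathcal S$,
$$\mu_2w(\partial S)\ge\mu_2(4\ell)^{-\gamma/2}|\partial'S|=2^{-\gamma}\sqrt{p\ell}\,|\partial'S|.$$
By (13), $\eta_2|\varphi(S)|$ is at most $(1+o(1))(\nu^*/\nu)^{\gamma/2}$ times the right-hand side, and this factor stays below one by a fixed margin. By Lemma 3(b), the other terms of (12) are uniformly negligible compared with the right-hand side. Thus (5) holds w.h.p.

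*Part 2.* Let $q=\lfloor p/2\rfloor$, $\mathcal A=\{1,\dots,q\}$ and $\theta=\mathbf 1_{\mathcal A}$. Connect $\mathcal A$ as a path, and write $S_k=\{1,\dots,k\}$. Add misleading edges in one of two ways.

- If $\bar M=o(p^2)$, let $m=\lceil\bar M/(p-q)\rceil=o(p)$, and add any $\bar M$ edges between $S_m$ and $\bar{\mathcal A}$.
- If $\bar M\ge p^2/8$, let $m=\lfloor q/2\rfloor$, and add all edges between $S_m$ and $\bar{\mathcal A}$. Then $M\le p^2/8$ and $M\sim p^2/8$.

For $m\le k<q$, we have $\varphi(S_k)=(1+o(1))(1-k/q)M$. In both constructions, $\varphi(S_k)=(1+o(1))F$ for $m\le k\le m+p/\ell$.

Suppose that $\mathcal R$ holds for some tuning pair. The common value of $\hat u$ on $\mathcal A$ exceeds $-\tau$. On $\mathcal A$ we have $\tilde f_j\ge0$ and $\tilde g_j=1+o(1)$, so $\eta_1\le2\tau$ and (12) applies. Put $y=\eta_2F$. The bounds on the remainders below do not depend on the tuning pair.

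Fix $k_0\in\{m,\lfloor q/2\rfloor\}$, and consider the window $k_0\le k\le k_0+p/\ell$. By Kolmogorov's maximal inequality, $\xi(S_k)-\xi(S_{k_0})=o_{\mathbb P}(\sqrt p)$ uniformly in the window. Its disjoint edges give $p^{1-o(1)}$ independent $\mathcal N(0,2)$ differences. So w.h.p. some $k$ in the window has $|U_k-U_{k+1}|\ge(2-o(1))\sqrt\ell$. At this index, for a fixed $\delta>0$,
$$\mu_2w_{k,k+1}\le(1+o(1))(\nu/\nu^*)^{\gamma/2}y\le(1-\delta)y.$$
By (5) and (12),
$$|\kappa\,\xi(S_{k_0})-\eta_2\varphi(S_k)|\le(1-\delta)y+o_{\mathbb P}(\sqrt p).\tag{14}$$
Taking $k_0=m$ gives
$$\kappa\,\xi(S_m)\ge\delta y/2-o_{\mathbb P}(\sqrt p).\tag{15}$$

In the second construction, (15) forces $\xi(S_m)\ge-o_{\mathbb P}(\sqrt p)$. The variable $\xi(S_m)$ is centered Gaussian with variance of order $p$, so this has probability at most $1/2+o(1)$.

In the first construction, $\xi(S_m)=o_{\mathbb P}(\sqrt p)$, so (15) forces $y=o_{\mathbb P}(\sqrt p)$. Then (13) and (14) with $k_0=\lfloor q/2\rfloor$ force $|\xi(S_{k_0})|\le o_{\mathbb P}(\sqrt p)$. This variable is Gaussian with variance of order $p$, so the probability tends to zero. ∎
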